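\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Stochastic Inertial Dynamics Via One Pathwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
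\maketitle

\begin{abstract}
Stochastic inertial differential inclusions are continuous-time models of accelerated methods with noisy subgradients. Maulen-Soto, Fadili, Attouch and Ochs showed that such a system, with implicit Hessian-driven damping, is well posed in a Hilbert space, and that its trajectory almost surely converges weakly to a minimizer under an integrability condition on the noise. Their proof transfers an earlier theorem on first-order inclusions. We give a short direct proof which assumes no result on subgradient flows, stochastic or deterministic. It\^o's formula for the squared norm yields an inequality that holds on a single event of probability one for all comparison points. We may therefore compare the trajectory with its own best point over the last unit of time, and this identifies the weak cluster points in two lines. In the smooth case we also recover the fast rates for the values and gradients, without assuming that the objective is twice differentiable.
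\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\HH$ be a real separable Hilbert space. We are interested in minimizing $F=f+g$ over $\HH$, where
\begin{equation}\label{H0}\tag{$\mathrm{H}_0$}
\begin{cases}
f:\HH\to\R \text{ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz};\\
g:\HH\to\R\cup\{+\infty\} \text{ is convex, proper and lower semicontinuous (lsc)};\\
\calS_F:=\argmin F\neq\emptyset.
\end{cases}
\end{equation}
For this purpose, Maulen-Soto, Fadili, Attouch and Ochs \cite{MFAO} proposed the inertial system
\begin{equation}\label{S}\tag{$\mathrm{S\text{-}ISIHD_{NS}}$}
\begin{cases}
dX=V\,dt,\\
dV\in-\gamma V\,dt-\partial F(X+\Gamma V)\,dt+\sigma(t,X+\Gamma V)\,dW,\\
X(t_0)=X_0,\quad V(t_0)=V_0.
\end{cases}
\end{equation}
Here $\gamma(t)$ is the viscous damping, and the geometric damping $\Gamma(t)$ is the solution of $\Gamma'=\gamma\Gamma-1$ specified in \eqref{eq:Gamma}. Their main theorem states that \eqref{S} has a unique solution and that, if $\Gamma(t)\sup_x\norm{\sigma(t,x)}_{\HS}$ is square integrable, then almost surely (a.s.) $X(t)$ converges weakly to a minimizer and $\Gamma(t)V(t)$ converges weakly to zero.

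\subsection{Motivations}
The process $Y=X+\Gamma V$ solves a first-order stochastic subgradient inclusion, and $X$ is an average of $Y$. The difficulty of the theorem thus lies in the first-order system, for which \cite{MFAO} quotes \cite{MFA25}. Convergence proofs in this area usually have three stages before Opial's argument \cite{Opial} can be applied; see \cite{MFA22,BS,GPS}.
\begin{enumerate}
\item[(a)] An almost-supermartingale theorem \cite[Theorem~1.3.9]{Mao} gives the convergence of the distance to a fixed minimizer, outside a null set that depends on this minimizer.
\item[(b)] A density argument in the solution set removes that dependence.
\item[(c)] A separate argument shows that the cluster points are minimizers.
\end{enumerate}
Stage (c) is the delicate one for non-smooth $F$ in infinite dimension. The energy estimate controls only the time integral of $F(Y)-\min F$. Because of the noise, $F(Y)$ is not monotone, and $F$ is not even continuous.

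\subsection{Objectives and Contributions}
We prove the theorem of \cite{MFAO} in full, including existence, uniqueness and moment bounds (Theorem~\ref{thm:main}). Two observations replace stages (a)--(c).
\begin{itemize}
\item The noise in the evolution of $\frac12\norm{Y-z}^2$ is \emph{affine} in $z$. It equals $N-\dotp{z}{M}$ for two convergent processes $N$ and $M$ that do not depend on $z$. The energy inequality therefore holds for all $z$ at once, and $z$ may be chosen after the path is known.
\item Choose $z=Y(s)$, where $s$ minimizes $F(Y(\cdot))$ over $[t-1,t]$. On $[s,t]$ the drift cannot increase the distance to $z$, so $\norm{Y(t)-z}^2$ is bounded by an increment of the noise, which tends to zero. Moreover, $F(z)$ is at most the mean of $F(Y)$ over $[t-1,t]$, which tends to $\min F$.
\end{itemize}
For completeness we also prove the fast rates that accompany the theorem in \cite{MFAO} (Theorem~\ref{thm:rates} and Corollary~\ref{cor:alpha}). We do not revisit the results of that paper on Tikhonov regularization or the Polyak--{\L}ojasiewicz case.

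\subsection{Relation to prior work}

\paragraph{Time scaling and averaging.}
The link between $X$ and $Y$ is due to Attouch, Bo\c{t} and Nguyen \cite{ABN} without noise, and to \cite{MFAO} with noise. We use it in the original time variable, so the Brownian motion need not be time-changed.

\paragraph{First-order stochastic systems.}
In the smooth case, \cite{MFA22} settles stage (c) by proving that the gradient tends to zero along the path, using its Lipschitz continuity. The composite case in Hilbert spaces is treated in \cite{MFA25}. The closest alternative proof we know is that of Garrido, P\'erez-Aros and Staudigl \cite[Section~4]{GPS}, for maximal monotone operators on $\R^d$. After stages (a) and (b), they compare the process with the deterministic flow restarted at a late time. For subdifferentials, this route relies on the existence theory for that flow \cite{Brezis} and on its convergence, which is Bruck's theorem \cite{Bruck}. Our proof needs neither these results nor the comparison. The a.s.\ convergence of the martingale $M$ is already exploited in \cite{MFA22}, and in \cite[Theorem~4.1]{GPS} for a pathwise proof of ergodic convergence.

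\paragraph{Comparison with points of the trajectory.}
Using an earlier iterate as the comparison point is a familiar device in last-iterate bounds for stochastic gradient descent \cite{SZ}, where the index is deterministic and expectations are taken. Without noise, the fact that a convex gradient orbit approaches every point of lower value underlies the notion of a self-contracted curve \cite{DLS}. Our contribution is the pathwise choice of the best recent point, which is not made at a stopping time.

\paragraph{Well-posedness and rates.}
We claim no new idea for existence. We use the Yosida approximation of Brezis \cite{Brezis}, adapted to stochastic inclusions by Pettersson \cite{Pettersson}, together with Minty's argument \cite{Minty}. The rates come from the usual time-weighted energy, as in \cite{MFA22,MFAO}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the setting and lists the textbook facts we use. Section~\ref{sec:main} proves the main theorem and then the rates. Appendix~\ref{app} contains one lemma, which is needed only for the rates.

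\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix $t_0>0$ and a filtered probability space $(\Omega,\calF,(\calF_t)_{t\ge t_0},\PP)$ satisfying the usual conditions. It carries a cylindrical Brownian motion $W$ on a real separable Hilbert space $\KK$. The initial data $X_0,V_0$ are $\calF_{t_0}$-measurable. We write $\rightharpoonup$ for weak convergence and $\norm{\cdot}_{\HS}$ for the norm of the space $\mathcal{L}_2(\KK;\HH)$ of Hilbert--Schmidt operators. The space $S^\nu_{\HH}[t_0]$ consists of the continuous adapted $\HH$-valued processes $Z$ such that $\EE\sup_{[t_0,T]}\norm{Z}^\nu<\infty$ for every finite $T$. Indistinguishable processes are identified.

\subsection{Assumptions and notion of solution}
The diffusion $\sigma:[t_0,\infty[\times\HH\to\mathcal{L}_2(\KK;\HH)$ is measurable and satisfies
\begin{equation}\label{Hs}\tag{$\mathrm{H}_\sigma$}
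\sigma_\infty(t):=\sup_{x\in\HH}\norm{\sigma(t,x)}_{\HS}\ \text{ is bounded},\qquad
\norm{\sigma(t,x)-\sigma(t,y)}_{\HS}\le l_0\norm{x-y}.
\end{equation}
The damping $\gamma:[t_0,\infty[\to\R_+$ is measurable and, with $p(t):=\exp\int_{t_0}^t\gamma(r)\,dr$,
\begin{equation}\label{Hg}\tag{$\mathrm{H}_\gamma$}
\gamma\text{ has a non-increasing majorant},\qquad q(t):=\int_t^\infty\frac{dr}{p(r)}<\infty.
\end{equation}
In particular $\gamma\le 1/c$ for some $c>0$. We set
\begin{equation}\label{eq:Gamma}
\Gamma(t):=p(t)q(t)=\int_t^\infty e^{-\int_t^r\gamma}\,dr,\qquad w(t):=\frac{q(t_0)}{q(t)}.
\end{equation}
Then $\Gamma$ is locally Lipschitz, $w$ is $C^1$, and
\begin{equation}\label{eq:Gammaprop}
\Gamma\ge c,\qquad \Gamma'=\gamma\Gamma-1\ \text{ a.e.},\qquad w'=w/\Gamma,\qquad w(t_0)=1,\qquad w(t)\uparrow\infty.
\end{equation}

\begin{definition}\label{def:sol}
A solution of \eqref{S} is a pair $(X,V)$ of continuous adapted processes starting at $(X_0,V_0)$, for which there is a progressively measurable $u$ with locally square integrable paths such that, with $Y:=X+\Gamma V$, almost surely $u(t)\in\partial g(Y(t))$ for a.e.\ $t$ and
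\[
dX=V\,dt,\qquad dV=-\big(\gamma V+\nabla f(Y)+u\big)\,dt+\sigma(t,Y)\,dW.
\]
\end{definition}
The selection $u$ is the process $\eta'$ of \cite{MFAO}. The definition places $Y(t)$ in $\dom\partial g$ for a.e.\ $t$, and hence for all $t$ when this domain is closed, as it is assumed to be in \cite[arXiv version, Section~3.1]{MFA25}.

Finally, let $Y_0:=X_0+\Gamma(t_0)V_0$, let $g_\lambda$ be the Moreau envelope of $g$, and let $Y_\lambda$ solve
\[
dY_\lambda=-\Gamma\,\nabla(f+g_\lambda)(Y_\lambda)\,dt+\Gamma\sigma(t,Y_\lambda)\,dW,\qquad Y_\lambda(t_0)=Y_0.
\]
The last assumption of \cite{MFAO} is that
\begin{equation}\label{Hl}\tag{$\mathrm{H}_\lambda$}
\limsup_{\lambda\downarrow0}\ \EE\int_{t_0}^T\norm{\nabla g_\lambda(Y_\lambda)}^2\,dt<\infty\qquad\text{for every finite }T>t_0.
\end{equation}
In \cite{MFAO} this condition is formulated for first-order systems, and is applied to the one that starts at $Y_0$ and runs in the time $s=\int_{t_0}^t\Gamma$. Returning to the time $t$ only inserts a factor $\Gamma$ in the integral. Since $\Gamma$ and $1/\Gamma$ are bounded on $[t_0,T]$, the two formulations are equivalent.

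\subsection{Reminder of classical results}
From convex analysis \cite{BC} we use that $F$ is weakly lsc, that $\nabla f$ and $\partial g$ are monotone, and that $\prox_g$ and $\nabla g_\lambda$ are Lipschitz maps satisfying
\begin{equation}\label{eq:prox}
x-\prox_g x\in\partial g(\prox_g x),\qquad \nabla g_\lambda(x)\in\partial g\big(x-\lambda\nabla g_\lambda(x)\big).
\end{equation}

From stochastic calculus \cite{DZ} we use It\^o's isometry, the product rule, It\^o's formula for $\norm{\cdot}^2$, and the following facts. Below, $R$ is a real continuous local martingale with $R(t_0)=0$ and quadratic variation $[R]$.
\begin{enumerate}
\item[(F1)] A stochastic differential equation with square integrable initial datum has a unique solution in $S^2_{\HH}[t_0]$ if its coefficients are Lipschitz and of linear growth in the state, locally uniformly in time. This defines $Y_\lambda$.
\item[(F2)] (Burkholder--Davis--Gundy.) For $a\ge1$, $\EE\sup_t|R(t)|^a\le C_a\,\EE\big([R]_\infty^{a/2}\big)$.
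\item[(F3)] A continuous $L^2$-bounded martingale with values in $\R$ or $\HH$ converges a.s.\ in norm.
\item[(F4)] If $0\le Z\le B+R$, where $Z,B$ are continuous and adapted and $B$ is non-decreasing, then $\EE Z(t)\le\EE B(t)$. (Stop along a localizing sequence and apply Fatou's lemma.)
\end{enumerate}

\section{From one inequality to convergence}\label{sec:main}

\subsection{Change of variable and averaging}\label{sec:change}
If $dX=V\,dt$ and $V$ is an It\^o process, then by \eqref{eq:Gammaprop} the process $Y=X+\Gamma V$ satisfies
\begin{equation}\label{eq:product}
dY=(1+\Gamma')V\,dt+\Gamma\,dV=\Gamma\,(dV+\gamma V\,dt),\qquad (wX)'=w'Y.
\end{equation}
Hence a solution of \eqref{S} yields a solution of the first-order system
\begin{gather}
dY=-\Gamma\,\big(\nabla f(Y)+u\big)\,dt+\Gamma\sigma(t,Y)\,dW,\qquad Y(t_0)=Y_0,\label{eq:Y}\\
u\in\partial g(Y)\quad \PP\otimes dt\text{-a.e.},\label{eq:u}
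\end{gather}
and is recovered from it by
\begin{equation}\label{eq:average}
X(t)=\frac1{w(t)}\Big(X_0+\int_{t_0}^t w'(r)Y(r)\,dr\Big),\qquad V=\frac{Y-X}{\Gamma}.
\end{equation}
Conversely, let $(Y,u)$ solve \eqref{eq:Y}--\eqref{eq:u} and define $(X,V)$ by \eqref{eq:average}. This pair starts at $(X_0,V_0)$, $X'=V$, and $V$ is an It\^o process. By \eqref{eq:product} it solves \eqref{S}. The two problems are therefore equivalent.

\subsection{Well-posedness and convergence of the trajectory}
The following is the main theorem of \cite[Section~3.2]{MFAO}.

\begin{theorem}\label{thm:main}
Assume \eqref{H0}, \eqref{Hs}, \eqref{Hg} and \eqref{Hl}, and let $X_0,V_0\in L^\nu(\Omega;\HH)$ with $\nu\ge2$. Then \eqref{S} has a unique solution $(X,V)$, and it belongs to $S^\nu_{\HH\times\HH}[t_0]$. If moreover $\Gamma\sigma_\infty\in L^2([t_0,\infty[)$, there is an $\calS_F$-valued random variable $X^\star$ such that, almost surely,
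\[
X(t)\rightharpoonup X^\star\quad\text{and}\quad\Gamma(t)V(t)\rightharpoonup0\qquad\text{as }t\to\infty.
\]
\end{theorem}

\begin{proof}
After translating the space and adding a constant to $f$, we may assume that $F(0)=\min F=0$. Steps 1--3 concern an arbitrary solution $(Y,u)$ of \eqref{eq:Y}--\eqref{eq:u}. Step 4 shows that there is exactly one.

\medskip\noindent\emph{Step 1: the inequality.}
Put $\xi:=\nabla f(Y)+u\in\partial F(Y)$, $G:=\Gamma\sigma(\cdot,Y)$, and
\[
M(t):=\int_{t_0}^tG\,dW,\qquad N(t):=\int_{t_0}^t\dotp{Y}{G\,dW}+\frac12\int_{t_0}^t\norm{G}_{\HS}^2\,dr.
\]
By \eqref{eq:Y} and It\^o's formula, outside one null set we have, for all $t$,
\[
Y(t)=Y_0-\int_{t_0}^t\Gamma\xi\,dr+M(t),\qquad
\tfrac12\norm{Y(t)}^2=\tfrac12\norm{Y_0}^2-\int_{t_0}^t\Gamma\dotp{\xi}{Y}\,dr+N(t).
\]
Take the inner product of the first identity with $z$, subtract it from the second, and use $\dotp{\xi}{Y-z}\ge F(Y)-F(z)$. With $e_z:=N-\dotp{z}{M}$, this gives
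\begin{equation}\label{eq:key}
\tfrac12\norm{Y(t)-z}^2+\int_s^t\Gamma\,\big(F(Y)-F(z)\big)\,dr\ \le\ \tfrac12\norm{Y(s)-z}^2+e_z(t)-e_z(s)
\end{equation}
outside the same null set, \emph{for all $z\in\dom F$ and all $t_0\le s\le t$}.

\medskip\noindent\emph{Step 2: moments.}
Taking $z=0$ and $s=t_0$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:energy}
\tfrac12\norm{Y(t)}^2+\int_{t_0}^t\Gamma F(Y)\,dr\le\tfrac12\norm{Y_0}^2+N(t).
\end{equation}
Let $T\le\infty$ be such that $\kappa:=\int_{t_0}^T\Gamma^2\sigma_\infty^2\,dr$ is finite; every finite $T$ qualifies. Let $\tau_n:=T\wedge\inf\{t:\norm{Y(t)}\ge n\}$ and $m_n:=\sup_{t\le\tau_n}\norm{Y(t)}$. Then $m_n\le\max(n,\norm{Y_0})$, so $\EE m_n^\nu<\infty$. Up to time $\tau_n$, the martingale part of $N$ has quadratic variation at most $\kappa m_n^2$. Thus \eqref{eq:energy}, (F2) with $a=\nu/2$, and the Cauchy--Schwarz inequality give
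\[
\EE m_n^\nu\le C_\nu\Big(\EE\norm{Y_0}^\nu+\kappa^{\nu/2}+\kappa^{\nu/4}\big(\EE m_n^\nu\big)^{1/2}\Big).
\]
So $\EE m_n^\nu$ is bounded in $n$, and by monotone convergence
\begin{equation}\label{eq:moment}
\EE\sup_{t_0\le t<T}\norm{Y(t)}^\nu<\infty.
\end{equation}
By \eqref{eq:average}, $\norm{X(t)}\le\max(\norm{X_0},\sup_{[t_0,t]}\norm{Y})$ and $\norm V\le(\norm X+\norm Y)/c$. Hence $(X,V)\in S^\nu_{\HH\times\HH}[t_0]$.

\medskip\noindent\emph{Step 3: convergence.}
Suppose that $\Gamma\sigma_\infty\in L^2$, so that \eqref{eq:moment} holds with $T=\infty$. The second moments of $M$ and of the martingale part of $N$ are at most $\kappa$ and $\kappa\,\EE\sup_t\norm{Y(t)}^2$, and $\int_{t_0}^\infty\norm G_{\HS}^2\,dr\le\kappa$. By (F3), $M$ and $N$ converge a.s. Fix a sample point at which they converge and \eqref{eq:key} holds. The rest of this step is deterministic.

By \eqref{eq:energy}, $Y$ is bounded and $\int_{t_0}^\infty\Gamma F(Y)\,dr<\infty$. For $t\ge t_0+1$, let $s_t$ minimize the lsc function $F\circ Y$ over $[t-1,t]$, and put $z_t:=Y(s_t)$. Then
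\begin{equation}\label{eq:value}
0\le cF(z_t)\le\int_{t-1}^t\Gamma F(Y)\,dr\longrightarrow0.
\end{equation}
Apply \eqref{eq:key} with $s=s_t$ and $z=z_t$. The integral is non-negative by the choice of $s_t$, and the first term on the right vanishes. Therefore
\begin{equation}\label{eq:close}
\tfrac12\norm{Y(t)-z_t}^2\le|N(t)-N(s_t)|+\norm{M(t)-M(s_t)}\,\sup_r\norm{Y(r)}\longrightarrow0.
\end{equation}
If $t_n\to\infty$ and $Y(t_n)\rightharpoonup y$, then $z_{t_n}\rightharpoonup y$ by \eqref{eq:close}, and $F(y)\le\liminf F(z_{t_n})=0$ by \eqref{eq:value}. So every weak sequential cluster point of $Y$ lies in $\calS_F$.

We conclude with Opial's argument. For $z\in\calS_F$, the bounded function $\frac12\norm{Y-z}^2-e_z$ is non-increasing by \eqref{eq:key}, so $\norm{Y(t)-z}^2$ converges. If $y_1,y_2$ are two cluster points, taking $z=y_1$ and $z=y_2$ and subtracting shows that $\dotp{Y(t)}{y_1-y_2}$ converges. Its limit equals both $\dotp{y_1}{y_1-y_2}$ and $\dotp{y_2}{y_1-y_2}$, so $y_1=y_2$. Since $Y$ is bounded, $Y(t)\rightharpoonup X^\star$ for some $X^\star\in\calS_F$.

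As $w\uparrow\infty$, l'H\^opital's rule in \eqref{eq:average} gives $\dotp{X(t)}{h}\to\dotp{X^\star}{h}$ for every $h\in\HH$. Thus $X(t)\rightharpoonup X^\star$ and $\Gamma(t) V(t)=Y(t)-X(t)\rightharpoonup0$. Setting $X^\star=0$ on the exceptional null set, we obtain a random variable, because $X^\star$ is the a.s.\ weak limit of $(Y(n))_n$ and $\HH$ is separable.

\medskip\noindent\emph{Step 4: existence and uniqueness.}
Fix $T<\infty$. Suppose that $(Y_1,u_1)$ and $(Y_2,u_2)$ satisfy \eqref{eq:Y} on $[t_0,T]$, and that $\dotp{u_1-u_2}{Y_1-Y_2}\ge-\rho$ for a progressively measurable $\rho\ge0$ with integrable paths. Let $k:=l_0^2\max_{[t_0,T]}\Gamma^2$. It\^o's formula, the monotonicity of $\nabla f$ and \eqref{Hs} give
\[
e^{-k(t-t_0)}\norm{Y_1(t)-Y_2(t)}^2\le2\int_{t_0}^t\Gamma\rho\,dr+R(t)
\]
for a local martingale $R$ starting at $0$. By (F4),
\begin{equation}\label{eq:stab}
\sup_{t\le T}\EE\norm{Y_1(t)-Y_2(t)}^2\le C_T\,\EE\int_{t_0}^T\rho\,dr.
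\end{equation}
For two solutions of \eqref{eq:Y}--\eqref{eq:u} we can take $\rho=0$. This proves the uniqueness of $Y$, and \eqref{eq:Y} then determines $u$ a.e.

For existence, let $\calH$ be the Hilbert space of progressively measurable elements of $L^2(\Omega\times[t_0,T];\HH)$, and let $u_\lambda:=\nabla g_\lambda(Y_\lambda)$. The pair $(Y_\lambda,u_\lambda)$ satisfies \eqref{eq:Y}, and $u_\lambda\in\partial g(Y_\lambda-\lambda u_\lambda)$ by \eqref{eq:prox}. By monotonicity,
\[
\dotp{u_\lambda-u_\mu}{Y_\lambda-Y_\mu}\ge\dotp{u_\lambda-u_\mu}{\lambda u_\lambda-\mu u_\mu}\ge-(\lambda+\mu)\norm{u_\lambda}\norm{u_\mu}.
\]
By \eqref{Hl}, $u_\lambda$ stays bounded in $\calH$ as $\lambda\downarrow0$, so \eqref{eq:stab} shows that $Y_\lambda$ is Cauchy in $\calH$. Along a sequence $\lambda\downarrow0$ we therefore have $Y_\lambda\to Y$ and $u_\lambda\rightharpoonup u$ in $\calH$. The maps $\nabla f$ and $\sigma(t,\cdot)$ are Lipschitz. The indefinite Lebesgue and It\^o integrals are bounded linear operators into $\calH$, hence weakly continuous. So the integral form of \eqref{eq:Y} holds for $(Y,u)$, $\PP\otimes dt$-a.e. Replacing $Y$ by the right-hand side changes none of the integrals, and makes $Y$ a continuous adapted process satisfying \eqref{eq:Y}.

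To check \eqref{eq:u}, let $J:=\prox_g(Y+u)\in\calH$, so that $Y+u-J\in\partial g(J)$. By monotonicity,
\[
0\le\dotp{u_\lambda-(Y+u-J)}{Y_\lambda-\lambda u_\lambda-J}_{\calH}\longrightarrow-\norm{Y-J}_{\calH}^2.
\]
Hence $J=Y$ and $u\in\partial g(Y)$ a.e. By uniqueness, the solutions obtained for different $T$ are consistent and define a solution on $[t_0,\infty[$.
\end{proof}

\begin{remark}
The point $z_t$ depends on the path after time $s_t$. This is harmless, because $z_t$ is never the integrand of a stochastic integral: it is only paired with the vector $M(t)-M(s_t)$. For the same reason, $s_t$ need not be chosen measurably. Note also that \eqref{Hl} and the Lipschitz continuity of $\nabla f$ and $\sigma$ are used only in Step~4.
\end{remark}

\subsection{Convergence rates in the smooth case}
Let now $g\equiv0$, so that \eqref{Hl} holds trivially, and set
\[
\theta(t):=1+\int_{t_0}^t\Gamma(r)\,dr,\qquad I[h](t):=\frac1{w(t)}\int_{t_0}^tw'(r)h(r)\,dr.
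\]
In \cite{MFAO}, $w$ is written $e^{A}$ and the rates are stated with $\theta-1$ in place of $\theta$. This gives an equivalent hypothesis and conclusions implied by those below. That paper also requires $f\in C^2(\HH)$ (or, for (i), that $\HH$ be finite-dimensional), which we do not need.

\begin{theorem}\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, let $g\equiv0$ and $\sqrt\theta\,\Gamma\sigma_\infty\in L^2([t_0,\infty[)$. Then, with $Y=X+\Gamma V$:
\begin{enumerate}
\item[\rm(i)] $\EE[f(X(t))-\min f]=\mathcal O\big(1/w(t)+I[1/\theta](t)\big)$;
\item[\rm(ii)] $\int_{t_0}^\infty\theta\,\Gamma\norm{\nabla f(Y)}^2\,dt<\infty$ a.s.;
\item[\rm(iii)] $\theta(t)\big(f(Y(t))-\min f\big)$ has bounded expectation and tends to $0$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep the normalization and notation of the previous proof. The descent lemma gives $f(y)\le\frac L2\norm y^2$ and $\norm{\nabla f(y)}^2\le2Lf(y)$. Lemma~\ref{lem:ito} and the product rule yield
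\begin{equation}\label{eq:weighted}
\theta f(Y)+U=B+R,
\end{equation}
where $R(t):=\int_{t_0}^t\theta\dotp{\nabla f(Y)}{G\,dW}$, and $U,B$ are the non-negative non-decreasing processes
\[
U(t):=\int_{t_0}^t\theta\,\big(\Gamma\norm{\nabla f(Y)}^2\,dr+dK\big),\qquad
B(t):=f(Y_0)+\int_{t_0}^t\Big(\Gamma f(Y)+\frac L2\theta\norm G_{\HS}^2\Big)\,dr.
\]
By \eqref{eq:energy} and (F4), $\EE\int_{t_0}^\infty\Gamma f(Y)\,dr<\infty$. Hence $C:=\EE B(\infty)$ is finite, and (F4) applied to \eqref{eq:weighted} gives $\theta(t)\,\EE f(Y(t))\le C$. In turn,
\[
\EE[R]_\infty\le2L\int_{t_0}^\infty\theta^2\,\Gamma^2\sigma_\infty^2\,\EE f(Y)\,dr\le2LC\int_{t_0}^\infty\theta\,\Gamma^2\sigma_\infty^2\,dr<\infty.
\]
By (F3), the right-hand side of \eqref{eq:weighted} converges a.s. So $U$ is a.s.\ bounded, which proves (ii), and $\theta f(Y)$ converges a.s. Its limit is $0$, because $(\theta'/\theta)\,\theta f(Y)=\Gamma f(Y)$ is integrable while $\theta'/\theta$ is not. This proves (iii). Finally, Jensen's inequality in \eqref{eq:average} gives
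\begin{equation}\label{eq:jensen}
f(X(t))\le f(X_0)/w(t)+I[f(Y)](t),
\end{equation}
and (i) follows by taking expectations.
\end{proof}

\begin{corollary}[Case $\alpha/t$]\label{cor:alpha}
In the setting of Theorem~\ref{thm:main}, let $g\equiv0$ and $\gamma(t)=\alpha/t$ with $\alpha>3$, so that $\Gamma(t)=t/(\alpha-1)$. Suppose that $t\mapsto t^2\sigma_\infty(t)$ is square integrable. Then $f(X(t))-\min f$ is $o(t^{-2})$ a.s.\ and $\mathcal O(t^{-2})$ in expectation, and
\[
\int_{t_0}^\infty t^3\Big\lVert\nabla f\Big(X(t)+\frac t{\alpha-1}V(t)\Big)\Big\rVert^2dt<\infty\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
The ratio $\theta(t)/t^2$ lies between two positive constants. So Theorem~\ref{thm:rates} applies, and (ii) is the last claim. Since $w(t)=(t/t_0)^{\alpha-1}$, inequality \eqref{eq:jensen} reads, with $\min f=0$,
\[
t^2f(X(t))\le t^{3-\alpha}\Big(t_0^{\alpha-1}f(X_0)+(\alpha-1)\int_{t_0}^tr^{\alpha-4}\,r^2f(Y(r))\,dr\Big).
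\]
By (iii) and $\alpha>3$, the right-hand side has bounded expectation and, by l'H\^opital's rule, tends to $0$ a.s.
\end{proof}

\section{Conclusion}
Once $M$ and $N$ are known to converge, the weak convergence of \eqref{S} is a deterministic consequence of inequality \eqref{eq:key}. Comparison with a minimizer gives the bounds and the convergence of distances. Comparison with the best recent point shows that the cluster points are minimizers. Neither comparison requires more of $F$ than convexity and lower semicontinuity.

\appendix
\section{Auxiliary result}\label{app}
The following elementary substitute for It\^o's formula does not need second derivatives.

\begin{lemma}\label{lem:ito}
Let $\nabla f$ be $L$-Lipschitz, let $Y$ satisfy \eqref{eq:Y}, and let $G=\Gamma\sigma(\cdot,Y)$. Then the continuous process
\[
K(t):=f(Y_0)-f(Y(t))+\int_{t_0}^t\dotp{\nabla f(Y)}{dY}+\frac L2\int_{t_0}^t\norm G_{\HS}^2\,dr
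\]
is a.s.\ non-decreasing.
\end{lemma}

\begin{proof}
Fix $s<t$ and a partition $(r_i)$ of $[s,t]$, and let $\Delta_i:=Y(r_{i+1})-Y(r_i)$. The descent lemma gives
\[
f(Y(t))-f(Y(s))\le\sum_i\dotp{\nabla f(Y(r_i))}{\Delta_i}+\frac L2\sum_i\norm{\Delta_i}^2.
\]
As the mesh tends to zero, left Riemann sums of a continuous adapted integrand converge in probability to its It\^o integral. So the first sum tends to $\int_s^t\dotp{\nabla f(Y)}{dY}$. The second equals $\norm{Y(t)}^2-\norm{Y(s)}^2-2\sum_i\dotp{Y(r_i)}{\Delta_i}$, and so tends to $\int_s^t\norm G_{\HS}^2\,dr$ by It\^o's formula for $\norm\cdot^2$. Thus $K(s)\le K(t)$ a.s. Taking $s,t$ rational and using continuity completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABN} H.~Attouch, R.~I. Bo\c{t} and D.-K. Nguyen. Fast convex optimization via time scale and averaging of the steepest descent. arXiv:2208.08260, 2022.

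\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BS} R.~I. Bo\c{t} and C.~Schindler. Long-time analysis of stochastic heavy ball dynamics for convex optimization and monotone equations. arXiv:2510.02951, 2025.

\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{Bruck} R.~E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. \emph{J. Funct. Anal.}, 18:15--26, 1975.

\bibitem{DZ} G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, second edition, 2014.

\bibitem{DLS} A.~Daniilidis, O.~Ley and S.~Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.}, 94:183--199, 2010.

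\bibitem{GPS} J.~G. Garrido, P.~P\'erez-Aros and M.~Staudigl. Stochastic differential inclusions driven by maximal monotone operators with empty interiors. arXiv:2602.23145, 2026.

\bibitem{Mao} X.~Mao. \emph{Stochastic Differential Equations and Applications}. Horwood, second edition, 2007.

\bibitem{MFA22} R.~Maulen-Soto, J.~Fadili and H.~Attouch. An SDE perspective on stochastic convex optimization. arXiv:2207.02750, 2022.

\bibitem{MFA25} R.~Maulen-Soto, J.~Fadili and H.~Attouch. Stochastic differential inclusions and Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces. \emph{Open J. Math. Optim.}, 6, article no.~9, 2025. arXiv:2403.06708.

\bibitem{MFAO} R.~Maulen-Soto, J.~Fadili, H.~Attouch and P.~Ochs. Stochastic inertial dynamics via time scaling and averaging. \emph{Stochastic Systems}, 16(1):61--89, 2026. arXiv:2403.16775.

\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

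\bibitem{Opial} Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{Pettersson} R.~Pettersson. Yosida approximations for multivalued stochastic differential equations. \emph{Stochastics Stochastics Rep.}, 52:107--120, 1995.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{Proc. 30th International Conference on Machine Learning}, pages 71--79, 2013.

\end{thebibliography}
\end{document}
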